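# Adaptive Sampling for Estimating Distributions: When Is a Locally Averaged Guarantee Frequentist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The allocation of $N$ samples among $K$ probability mass functions (pmfs) is studied under the criterion of Kartik, Sood, Mitra and Javidi, which averages the mean squared error of each pmf over a small window of instances and then takes the worst pmf. It is asked when a regret bound of order $N^{-3/2}$ on every window implies good performance on individual instances. A sharp threshold is established at $K=\ln N/(2D)$, where $D$ is a Kullback–Leibler distance determined by the window. Below the threshold, every strategy with such a bound matches the oracle on almost all instances of the window. Above it, a strategy with the same bound beats the oracle on the window by the largest possible factor, and yet is worse than the oracle, by any prescribed factor, on almost all instances of that window. Shrinking the windows does not remove the effect. For Bernoulli pmfs with a positive prevalence of at most $0.3$, it is shown that $D$ tends to $1-\ln 2$, which places the threshold near $1.63\ln N$.

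## 1. Introduction

A health authority with a fixed number of tests wants an accurate prevalence estimate in each of $K$ groups. If the variances were known, it would test each group in proportion to its variance. An adaptive strategy learns the variances while it samples, and is judged by its regret against this oracle. Kartik et al. (2020) proposed a Bayesian strategy for this task and analyzed it under a *locally averaged* criterion. The error of each group is averaged over a small window of instances, and the largest of these averages is the cost. They proved a regret bound of order $N^{-3/2}$ up to logarithms. They regard this guarantee as frequentist, on the grounds that the window may be as small as one likes.

We ask whether such a guarantee really implies a frequentist one. The maximum over groups is taken after averaging, and the excess error of a single group can have either sign. A strategy could therefore favor one group in one part of a window and another group elsewhere, and the averages would hide the imbalance. On the other hand, the imbalance must be hidden on all the overlapping windows at once.

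The answer depends on the number of groups. Our contributions are the following: (i) we locate the number of groups up to which the locally averaged guarantee forces oracle performance on typical instances; (ii) beyond that number, we construct a two-batch strategy that keeps the guarantee, beats the oracle on a given window by the best possible factor, and loses to the oracle on almost all instances of that window; and (iii) we show that the threshold stays of order $\ln N$ as the windows shrink, and we compute its limiting constant in the range relevant to seroprevalence surveys.

**Related Work.** The criterion is due to Kartik et al. (2020), who motivate it by the local averaging of coverage probabilities in Brown et al. (2001) and Bayarri and Berger (2004). We know of no earlier converse for it. Instance-wise upper bounds of order $N^{-3/2}$, up to logarithms, are given by Antos et al. (2010), Carpentier et al. (2011) and Shekhar et al. (2020). Aznag et al. (2026) prove local minimax lower bounds for an objective with the maximum inside the expectation, where cancellation between groups cannot occur. Gains that appear only in high dimension go back to Robbins (1951) and are central to nonparametric superefficiency (Brown et al., 1997). The closest result in spirit is that of Cai and Low (2005), who relate superefficiency to the size of a neighborhood over which risk is measured. Their neighborhoods lie in the domain of a regression function, whereas ours lie in the parameter space.

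Several of our tools are borrowed. Lemma 2 is a van Trees inequality (Gill and Levit, 1995) with its remainder retained. The first half of Lemma 4 is the duality between e-variables and reverse information projections (Grünwald et al., 2024; Larsson et al., 2025). Our strategy uses two-stage sampling (Stein, 1945) and square-root allocation (Neyman, 1934). Our explicit priors are modeled on the reproduction of polynomials by B-splines (Schoenberg, 1946). Appendix F uses the plane waves familiar from the Pompeiu problem (Zalcman, 1980).

**Notation.** The simplex of pmfs on $\{1,\dots,L\}$ is $\Delta$, and $\mu$ is the uniform distribution on it. Unmarked integrals are with respect to $\mu$ or its powers. The Euclidean norm is $|\cdot|$. Boundaries and gradients are taken in the affine hull of $\Delta$. The letter $B$ denotes a constant that may change from line to line. It may depend on the fixed parameters $L,\eta,\beta,\epsilon,Q$ introduced below, but not on $N$, $K$, the strategy or the window being averaged over.

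## 2. Problem Formulation

An instance is a collection $\pi=(\pi_1,\dots,\pi_K)\in\Delta^K$ of pmfs, called arms. A strategy $g$ draws $N$ samples, choosing each arm from the past observations, possibly at random. Let $T_k$ be the number of samples from arm $k$. Let $\hat p_k$ be their empirical distribution, or a fixed pmf if $T_k=0$. The loss of arm $k$ is
$$\mathcal L_k(\pi)=\mathbb E_\pi|\hat p_k-\pi_k|^2 .$$

Fix $\eta\in(0,1)$. The *window* $W(q)$ is the intersection of $\Delta$ with the ball centered at $q\in\Delta$ whose radius makes $\mu(W(q))=\eta$. We write
$$u_q=\mathbb 1_{W(q)}/\eta,\qquad A_qf=\int f\,u_q .$$
For $p\in\Delta^K$, the symbols $\mathbb P^p$ and $\mathbb E^p$ indicate that the $\pi_k$ are independent and uniform on the windows $W(p_k)$. The locally averaged cost is
$$J_N(g,p)=\max_k\mathbb E^p[\mathcal L_k(\pi)].$$

**The Oracle.** Let $c(x)=1-|x|^2$, $c_k=c(\pi_k)$ and $C=\sum_kc_k$. The oracle gives $T_k^*=Nc_k/C$ samples to arm $k$, so that every arm has loss $\varphi^*=C/N$. The regret is
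$$\mathcal R_N(g,p)=J_N(g,p)-\mathbb E^p[\varphi^*].$$
For $\beta\in(0,\frac12]$, we call a sequence of strategies *$\beta$-certified* if
$$\sup_{p\in\Delta^K}\mathcal R_N(g,p)\le N^{-1-\beta+o(1)}. \tag{1}$$
The rate of Kartik et al. (2020) corresponds to $\beta=\frac12$.

## 3. Definitions and Framework

### 3.1 Windows

The radius of $W(q)$ is 1-Lipschitz in $q$, so $q\mapsto u_q$ is continuous in $L^1(\mu)$. For $x\in W(q)$, let $d_q(x)$ be the distance from $x$ to the boundary of $W(q)$. A window is a convex subset of $\Delta$, so its perimeter is at most that of $\Delta$. For $s>0$ and $x\in W(q)$, we have
$$A_q\mathbb 1\{d_q\le s\}\le Bs,\qquad c(x)\ge1-\max_lx_l\ge\min_lx_l\ge d_q(x)/\sqrt2. \tag{2}$$
In particular, $A_q\mathbb 1\{c\le s\}\le Bs$.

### 3.2 Balanced Priors

Let $\mathcal M$ be the set of mixtures $h=\int u_q\,\nu(dq)$, where $\nu$ is a probability measure on $\Delta$. This set is convex and compact in $L^1(\mu)$. We call $h\in\mathcal M$ *balanced* if its variance-weighted version
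$$\tilde h=\frac{ch}{\int ch}$$
also belongs to $\mathcal M$. The set $\mathcal V$ of balanced priors is convex and compact.

### 3.3 The Exponent and the Gain

The *exponent* of a window is its distance from the balanced priors:
$$D(q)=\min_{h\in\mathcal V}\mathrm{KL}(u_q\,\|\,h),$$
with $D(q)=\infty$ if $\mathcal V$ is empty. The minimum is attained by lower semicontinuity. Proposition 6 shows that $D(q)$ is finite for interior $q$ and small $\eta$.

We always have $D(q)>0$. Otherwise $\tilde u_q$ would be a mixture of windows contained in $W(q)$. All windows have the same measure, so this would force $\tilde u_q=u_q$. But $c$ is not constant on $W(q)$.

The possible gain on a window is measured by
$$\gamma(p)=\frac{\sum_k(A_{p_k}\sqrt c)^2}{\sum_kA_{p_k}c}<1 .$$

### 3.4 Loss Profiles

A *profile* is a collection $y=(y_1,\dots,y_K)$ of smooth positive functions on $\Delta^K$. It asks that arm $k$ have loss $y_k\varphi^*$, which takes $T_k^*/y_k$ samples. We call it *feasible* if
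$$\sum_kc_k/y_k\le C\quad\text{on }\Delta^K. \tag{3}$$
This condition is convex in $y$. The oracle is the profile $y\equiv1$.

## 4. Strategies and Performance Bounds

A feasible profile can be implemented with two batches.

> **Algorithm 1: Two-batch sampling for a feasible profile $y$**
>
> 1. Sample each arm $m=\lceil\sqrt N\rceil$ times. Let $\tilde\pi$ be the collection of empirical pmfs.
> 2. Set $n_k=m+\big\lfloor (N-Km)\,c(\tilde\pi_k)/(C(\tilde\pi)y_k(\tilde\pi))\big\rfloor$, with $0/0=0$.
> 3. Sample each arm $k$ until it has $n_k$ samples. Give the remaining budget to arm 1.
> 4. Return the empirical pmfs of all the samples.

### 4.1 The Threshold

**Theorem 1.** *Fix $L\ge2$, $\eta\in(0,1)$, $\beta\in(0,\frac12]$, $\epsilon>0$, and a finite set $Q\subset\Delta$ on which $D$ is finite. Let $N\to\infty$, and let $K=N^{o(1)}$ and $p\in Q^K$ depend on $N$.*

*(a) If $\sum_kD(p_k)\le(\beta-\epsilon)\ln N$, then every $\beta$-certified sequence of strategies satisfies*
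$$\max_k\Big|\frac{\mathcal L_k(\pi)}{\varphi^*(\pi)}-1\Big|\to0\ \text{ in $\mathbb P^p$-probability},\qquad \frac{J_N(g,p)}{\mathbb E^p[\varphi^*]}\to1 .$$

*(b) If $\sum_kD(p_k)\ge(\beta+\epsilon)\ln N$, then Algorithm 1 with a suitable profile is $\beta$-certified and satisfies*
$$\frac{J_N(g,p)}{\mathbb E^p[\varphi^*]}\le\gamma(p)+\epsilon\ \text{ for large }N,\qquad \mathbb P^p\Big[\max_k\mathcal L_k(\pi)\ge\frac{\varphi^*(\pi)}{\epsilon}\Big]\to1 .$$

*(c) Every sequence of strategies, certified or not, satisfies $J_N(g,p)\ge(\gamma(p)-o(1))\,\mathbb E^p[\varphi^*]$.*

When all centers equal $q$ and $\beta=\frac12$, the threshold is $K=\ln N/(2D(q))$. Part (a) includes every fixed $K$. Parts (b) and (c) show that, above the threshold, a certified strategy can do as well on the window as a strategy with no obligations elsewhere.

**Remark.** Like Hodges' estimator, the strategy in (b) is tuned to $p$, while its guarantee (1) holds on all windows. The theorem describes what that guarantee implies. It does not say that the Bayesian strategy of Kartik et al. (2020) behaves badly.

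The proof of (a) rests on a cancellation. Weight the excess loss of arm $k$ by $c_k$. The first-order effects of moving samples between arms then sum to zero, and a nonnegative remainder is left. Under a product of balanced priors, each weighted excess is a mixture of window averages, so (1) controls the remainder. Changing measure from this prior to the window costs a factor of about $\exp\sum_kD(p_k)$. The next two lemmas identify the remainder and connect it to the allocation. In both, $A_q$ acts on $\pi_k$ with the other arms held fixed.

**Lemma 2.** *Let $\phi$ be a positive $C^1$ function on the interior of $\Delta^K$ with $\phi\le BK/N$ and $|\nabla_{\pi_k}\phi|\le2\phi/c_k$. Put*
$$t_k=\mathbb E_\pi T_k,\qquad \Gamma_k=\mathbb E_\pi\big[|\hat p_k-\pi_k|^2(1-\phi T_k/c_k)^2\big],\qquad \psi_q=\min\{1,(\sqrt N d_q-1)_+\}.$$
*For every strategy and every $q$,*
$$A_q\big[\mathcal L_k+\phi^2t_k/c_k\big]\ge A_q\big[2\phi+\tfrac12\psi_q^2\Gamma_k\big]-BK^2N^{-3/2}.$$

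**Proof.** See Appendix A.

**Lemma 3.** *For every strategy, every $q$ and every $s>0$,*
$$A_q\,\mathbb P_\pi\big[|\hat p_k-\pi_k|<s/\sqrt N\big]\le Bs^{1/3}.$$

**Proof.** See Appendix B.

For (b), we first construct a one-arm statistic $e$ that separates the window from all balanced priors. The product of these statistics over the arms is large on the target window. We use it to build a profile with a small gain wherever the product is large, and with an excess of at most about $\exp(-\sum_kD(p_k))$ on any window. This small gain then pays for a gradual switch to the square-root allocation. The construction needs the following two lemmas.

**Lemma 4.** *If $d<D(q)<\infty$, there are smooth functions $e>0$ and $f$ on $\Delta$, and a number $\kappa>0$, such that $A_q\ln e\ge d+\kappa$ and*
$$A_{q'}f\ge\kappa,\qquad A_{q'}[e+cf]\le1-\kappa\qquad\text{for all }q'\in\Delta .$$

**Proof.** See Appendix C.

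**Lemma 5.** *Let $y$ be feasible. Suppose that $K$, the functions $y_k$, and their first two derivatives are bounded by $N^{o(1)}$. Then, uniformly in $p'\in\Delta^K$, Algorithm 1 satisfies*
$$\mathbb E^{p'}[N\mathcal L_1-Cy_1]\le N^{-1/2+o(1)},\qquad \max_{k\ge2}\mathbb E^{p'}|N\mathcal L_k-Cy_k|\le N^{-1/2+o(1)}.$$

**Proof.** See Appendix D.

Taking $y\equiv1$ shows that $\frac12$-certified strategies exist. Theorem 1 is proved in Appendix E.

## 5. Explicit Thresholds

One might expect small windows to push the threshold out of reach. The next result shows that they do not. For $L=2$ we identify a pmf with its prevalence in $[0,1]$.

**Proposition 6.** *Fix $q$ and let $\eta\to0$.*

*(a) For any $L$ and any interior $q$, we have $D(q)\le(L-1)\ln4$ for small $\eta$. If $q$ is not the uniform pmf, then also $\liminf D(q)>0$.*

*(b) If $L=2$ and $0<q\le1-\ln2\approx0.307$, then $D(q)\to1-\ln2$.*

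*(c) If $L=2$ and $q=0$, so that $W(q)=[0,\eta]$, then $D(q)\to1$.*

**Proof.** See Appendix F.

For Bernoulli arms with a common center and $\beta=\frac12$, this gives the following values as $\eta\to0$. The last column follows from $1-\gamma=\mathrm{Var}(\sqrt c)/A_qc$, with the variance taken over the window.

| Center | Threshold for $K$ | Gain $1-\gamma$ above the threshold |
|---|---|---|
| $0<q\le1-\ln 2$ | $\dfrac{\ln N}{2(1-\ln2)}\approx1.63\ln N$ | $\sim\dfrac{\eta^2(1-2q)^2}{48\,q^2(1-q)^2}$ |
| $q=0$ | $\dfrac12\ln N$ | $\to\dfrac19$ |

The first row covers both prevalences, $0.01$ and $0.3$, in the synthetic experiment of Kartik et al. (2020). The second row describes a rare disease. There, a certified strategy can undercut the oracle by about 11%, however small the window is.

**Remark.** The proof of Theorem 1(a) works with any fixed balanced priors $h_q$, with $\mathrm{KL}(u_q\|h_q)$ in place of $D(q)$. It uses (1) only on the target window and on products of the windows that make up $h_q$ and $\tilde h_q$. For the priors in Appendix F and interior $q$, these windows are centered within two radii of $q$. Part (a) therefore also applies to regret bounds whose constants deteriorate at the boundary of the simplex.

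## 6. Conclusions and Future Work

A locally averaged regret bound of order $N^{-1-\beta}$ implies oracle performance on typical instances of a window while $\sum_kD(p_k)$ stays below $\beta\ln N$. Beyond that point, it is compatible with an arbitrarily large worst-arm loss on those instances, relative to the oracle. An analysis of a survey with more than logarithmically many groups therefore needs instance-wise bounds, or a criterion with the maximum inside the local average.

Two questions remain open. Our results hold $\eta$ fixed as $N$ grows, so they do not cover the choice $\eta=1/N$ in the experiment of Kartik et al. (2020). We have also not determined the small-window limit of $D$ for $L\ge3$, or for prevalences between $1-\ln2$ and $\ln2$.

## Appendix A. Proof of Lemma 2

Drop the index $k$ and write $x=\pi_k$. Let $Z=T(\hat p-x)$ and $b=\mathbb E_\pi\hat p-x$. Wald's identities give $\mathbb E_\pi Z=0$ and $\mathbb E_\pi|Z|^2=ct$. Hence
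$$\Gamma=\mathbb E_\pi|\hat p-x-(\phi/c)Z|^2\ge|b|^2. \tag{4}$$

Let $\xi_l(x)=x_l(\mathbf e_l-x)$, where $\mathbf e_l$ is the $l$-th vertex of $\Delta$. The derivative of the log-likelihood along $\xi_l$ is $Z_l$. Differentiating $\mathbb E_\pi\hat p_l=x_l+b_l$ along $\xi_l$ and summing over $l$ gives
$$\mathbb E_\pi\langle\hat p-x,Z\rangle=c+\sum_l\langle\xi_l,\nabla b_l\rangle .$$
Expanding the square in (4), we obtain
$$\mathcal L+\phi^2t/c=2\phi+\Gamma+\frac{2\phi}{c}\sum_l\langle\xi_l,\nabla b_l\rangle. \tag{5}$$

The function $\psi=\psi_q$ is Lipschitz and vanishes near the boundary of $W(q)$. We have $|\xi_l|\le\sqrt2\,x_l(1-x_l)\le\sqrt2\,c$, $|\operatorname{div}\xi_l|\le B$ and $|\nabla c|\le2$. Therefore
$$|\operatorname{div}(\psi^2\phi\,\xi_l/c)|\le\frac{BK}{N}\,\psi\,\big(|\nabla\psi|+\psi/c\big).$$
Multiply (5) by $\psi^2$, apply $A_q$, and integrate the last term by parts. By (4) and Young's inequality, that term has absolute value at most
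$$\tfrac12A_q[\psi^2\Gamma]+\frac{BK^2}{N^2}A_q\big[|\nabla\psi|^2+\psi^2/c^2\big].$$
By (2), $A_q|\nabla\psi|^2\le B\sqrt N$ and $A_q[1-\psi^2]\le B/\sqrt N$. Summing (2) over dyadic ranges of $d_q$ gives $A_q[\psi^2/c^2]\le B\sqrt N$. The left side of (5) is nonnegative, so removing $\psi^2$ from it can only increase its average. Removing $\psi^2$ from the term $2\phi$ costs at most $BKN^{-3/2}$. ∎

## Appendix B. Proof of Lemma 3

Let $\delta=s^{1/3}$. We may assume $\delta\le\frac12$. Let $\alpha(x)$ be the probability in the lemma when $\pi_k=x$. Fix a unit tangent vector $v$ and put $n=\lceil1/\delta\rceil$. For $x$ with $d_q(x)\ge\delta$, set
$$x^j=x+2jsv/\sqrt N,\qquad 0\le j<n .$$
Then $|x^j-x|\le2\delta^2/\sqrt N\le\delta$, so $x^j\in W(q)$.

By the chain rule and (2), the divergence of the law of the experiment under $x^j$ from its law under $x$ is at most
$$N\,\mathrm{KL}(x^j\|x)\le N|x^j-x|^2/\min_lx_l\le4\sqrt2\,\delta^3 .$$
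The $n$ events $\{|\hat p_k-x^j|<s/\sqrt N\}$ are disjoint. Pinsker's inequality therefore gives
$$\frac1n\sum_j\alpha(x^j)\le\delta+2\delta^{3/2}.$$
Integrate this over $\{d_q\ge\delta\}$. Each of the $n$ translates of that set lies in $W(q)$ and, by (2), misses at most a fraction $B\delta$ of it. Hence $A_q\alpha\le B\delta$. ∎

## Appendix C. Proof of Lemma 4

We use the following case of the minimax theorem of Sion (1958). Let $X$ be compact and convex and let $Y$ be convex. If $F(x,y)$ is continuous in each argument, convex in $x$ and concave in $y$, then $\min_X\sup_YF=\sup_Y\min_XF$.

The variational formula for relative entropy reads
$$\mathrm{KL}(u_q\|h)=\sup_e\Big\{A_q\ln e+1-\int he\Big\},$$
where $e$ ranges over smooth positive functions. By the minimax theorem, some $e$ satisfies $A_q\ln e+1-\lambda>d$, where $\lambda=\max_{h\in\mathcal V}\int he$. Divide $e$ by a number slightly larger than $\lambda$. Since $\ln\lambda\le\lambda-1$, the new $e$ satisfies
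$$A_q\ln e>d,\qquad \lambda':=\max_{h\in\mathcal V}\int he<1 .$$

Now consider the compact convex set of pairs $(w,w')=(\theta h,(1-\theta)h')$ with $\theta\in[0,1]$ and $h,h'\in\mathcal M$. For smooth $f$, let
$$F\big((w,w'),f\big)=\int w(1-e)+\int f\,(w'-cw).$$
The supremum over $f$ is infinite unless $w'=cw$. In that case $h\in\mathcal V$, and $\theta\ge\frac12$ because $c\le1$. So the supremum is always at least $(1-\lambda')/2$. By the minimax theorem, some $f$ makes $F$ at least $(1-\lambda')/4$ on all pairs. Evaluate $F$ at $(0,u_{q'})$ and at $(u_{q'},0)$, and take $\kappa$ small enough. ∎

## Appendix D. Proof of Lemma 5

Fix $k$. Write $c=c_k$, $z=Cy_k$ and $n=n_k$, and let a tilde denote evaluation at $\tilde\pi$. Let $Z=m(\tilde\pi_k-\pi_k)$, so that $\mathbb E_\pi|Z|^2=cm$. Conditioning on the first batch gives
$$\mathcal L_k=\mathbb E_\pi\big[(|Z|^2+c(T_k-m))/T_k^2\big].$$
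By (3) we have $T_k\ge n$, with equality for $k\ge2$. Thus
$$\mathcal L_k\le\mathbb E_\pi\Big[\frac cn+\frac{|Z|^2}{n^2}\Big],\qquad \mathcal L_k\ge\mathbb E_\pi\Big[\frac cn-\frac{cm}{n^2}\Big]\quad(k\ge2). \tag{6}$$

Let $\theta=48\ln N/m$. If $c\le\theta$, then $N\mathcal L_k\le2Nc/m\le96\ln N$, and $z\le N^{o(1)}$. By (2), this case has $\mathbb P^{p'}$-probability at most $B\theta$. It contributes at most $N^{-1/2+o(1)}$.

Suppose that $c>\theta$. For every $l$, we have $1-\pi_{k,l}\ge c/2$. By the Chernoff bound, $1-\tilde\pi_{k,l}\ge c/4$ except with probability $\exp(-mc/16)\le N^{-3}$. So the event $\mathcal E=\{\tilde c\ge c/4\}$ fails with probability at most $LN^{-3}$. The integrands in (6) and the variable $\tilde z(1-R)$ below are at most $N^{1/2+o(1)}$ in absolute value, so $\mathcal E^c$ contributes negligibly.

On $\mathcal E$, both $n$ and $N\tilde c/\tilde z$ are at least $N^{1-o(1)}c$, and they differ by at most $Km$. Hence
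$$\mathbb E_\pi\Big[\Big|\frac{Nc}{n}-\frac{c\tilde z}{\tilde c}\Big|+\frac{N(|Z|^2+cm)}{n^2};\,\mathcal E\Big]\le\frac{N^{-1/2+o(1)}}{c}.$$

Write $\tilde c=c(1+R)$. Then $\mathbb E_\pi R=-1/m$. Since $|\tilde c-c|\le2|\tilde\pi_k-\pi_k|$, we also have $\mathbb E_\pi R^2\le4/(mc)$. On $\mathcal E$,
$$|c/\tilde c-(1-R)|\le4R^2 .$$
Because $\tilde\pi$ is unbiased, Taylor's theorem bounds both $|\mathbb E_\pi\tilde z-z|$ and $\mathbb E_\pi(\tilde z-z)^2$ by $N^{o(1)}/m$. Applying the Cauchy–Schwarz inequality to $\mathbb E_\pi[(\tilde z-z)R]$, we obtain
$$\big|\mathbb E_\pi[c\tilde z/\tilde c;\,\mathcal E]-z\big|\le N^{-1/2+o(1)}/c .$$
Finally, (2) gives $\mathbb E^{p'}[c^{-1}\mathbb 1\{c>\theta\}]\le B\ln N$. Together with (6), this proves the lemma. ∎

## Appendix E. Proof of Theorem 1

Throughout, $K/B\le\mathbb E^pC\le K$.

### E.1 Part (a)

Let $\ell=\ln N$. Since $D>0$ on the finite set $Q$, we have $K\le B\ell$. For each $q\in Q$ fix a balanced prior that attains $D(q)$, and let $h_k$ be the one for $p_k$. Write
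$$\mathbf h=\prod_jh_j(\pi_j),\qquad ch_k=\bar c_k\int u_q\,\tilde\nu_k(dq),\qquad w_k=\bar c_k\int\psi_q^2u_q\,\tilde\nu_k(dq),$$
where $\bar c_k=\int ch_k\le1$. Then $w_k\le ch_k$ and $\int(ch_k-w_k)\le B/\sqrt N$.

*Step 1: the remainder is small under the prior.* Apply Lemma 2 with $\phi=\varphi^*$. Integrate it against $\bar c_k\tilde\nu_k(dq)\prod_{j\ne k}h_j$. This gives
$$\frac12\int\Gamma_k\,w_k\prod_{j\ne k}h_j\le\int\mathbf h\,c_k(\mathcal L_k-\varphi^*)+\int\mathbf h\,\varphi^*(\varphi^*t_k-c_k)+BK^2N^{-3/2}.$$
The density $\mathbf hc_k/\bar c_k$ is a mixture of product windows. By (1), the first integral on the right is at most $N^{-1-\beta+o(1)}$. The second integrals sum to zero over $k$, because $\sum_kt_k=N$. Therefore
$$\sum_k\int\Gamma_k\,w_k\prod_{j\ne k}h_j\le N^{-1-\beta+o(1)}. \tag{7}$$

*Step 2: change of measure.* Under $\mathbb P^p$, the variables $I_k=\ln(u_{p_k}/h_k)(\pi_k)$ are independent with means $D(p_k)$. They are nonnegative because $h_k\le1/\eta$, and they have at most $|Q|$ distinct laws. Let $\mathcal G$ be the event that
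$$\sum_kI_k\le(\beta-\epsilon/2)\ell,\qquad c_k\ge\ell^{-2}\ \text{ for all }k,\qquad w_k(\pi_k)\ge\tfrac12c_kh_k(\pi_k)\ \text{ for all }k .$$
We claim that $\mathbb P^p[\mathcal G]\to1$.

The law of large numbers in $L^1$ gives $\mathbb E^p|\sum_k(I_k-D(p_k))|=o(\ell)$, which handles the first condition. By (2), the second fails with probability at most $BK\ell^{-2}$.

For the third, the integral of $ch_k$ over $\{w_k<ch_k/2\}$ is at most $B/\sqrt N$. So the probability that arm $k$ satisfies the second condition and violates the third is at most
$$\mathbb P^p[I_k>\ell/4]+B\ell^2N^{-1/4}.$$
This is $o(1/\ell)$ because $I_k$ is integrable. A union bound proves the claim.

On $\mathcal G$ we have $w_k\prod_{j\neq k}h_j\ge\frac12\ell^{-2}N^{-\beta+\epsilon/2}\prod_ju_{p_j}$. Hence (7) gives
$$\mathbb E^p[\Gamma_k;\mathcal G]\le N^{-1-\epsilon/2+o(1)}. \tag{8}$$

*Step 3: conclusion.* Let $s=N^{-\epsilon/10}$. Consider the joint law of $\pi$ and the samples. By Lemma 3, Markov's inequality and (8), the probability of $\mathcal G\cap\{|T_k/T_k^*-1|>s\}$ is at most
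$$Bs^{1/3}+Ns^{-4}\,\mathbb E^p[\Gamma_k;\mathcal G]\le N^{-\epsilon/30+o(1)}.$$
On $\mathcal G$ we have $T_k/T_k^*\le K\ell^2$. It follows that
$$\mathbb E^p\big[|t_k/T_k^*-1|;\mathcal G\big]\le N^{-\epsilon/30+o(1)}. \tag{9}$$
By (4) and the triangle inequality in $L^2$,
$$\Big|\sqrt{\mathcal L_k/\varphi^*}-\sqrt{t_k/T_k^*}\Big|\le\sqrt{\Gamma_k/\varphi^*}.$$
Also $\varphi^*\ge\ell^{-2}/N$ on $\mathcal G$. The first assertion of (a) now follows from (8), (9), Markov's inequality and a union bound over $K\le B\ell$ arms.

Since $\varphi^*\le K/N\le B\,\mathbb E^p\varphi^*$, the first assertion implies $J_N\ge(1-o(1))\mathbb E^p\varphi^*$. The matching upper bound is given by (1). ∎

### E.2 Part (b)

Decreasing $\epsilon$ only strengthens the claim. We may thus assume that $\epsilon+\max_{q\in Q}(A_q\sqrt c)^2/A_qc<1$, which gives $\gamma(p)+\epsilon<1$. Since $D$ is bounded on $Q$, we have $K\to\infty$. The inequalities below are for large $K$.

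For each $q\in Q$, apply Lemma 4 with $d(q)=\beta D(q)/(\beta+\epsilon)$ and a common $\kappa$. Let $e_j$ and $f_j$ be the functions for $q=p_j$, evaluated at $\pi_j$. Define
$$M_0=\exp\Big(-\sum_kd(p_k)\Big),\qquad M_j=M_0\prod_{i\le j}e_i .$$
Then $\exp(-BK)\le M_0\le N^{-\beta}$. Fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Below, $p'\in\Delta^K$ is arbitrary.

*Step 1: a small gain wherever $M_K\ge1$.* Let
$$\Psi(z)=\frac z{1+z},\qquad H_j=M_{j-1}\Psi'(M_{j-1})\in(0,\tfrac14],\qquad H=\sum_jH_j .$$
Note that $H_j$ depends only on $\pi_1,\dots,\pi_{j-1}$. Concavity of $\Psi$ gives
$$\Psi(M_K)-\Psi(M_0)\le\sum_jH_j(e_j-1). \tag{10}$$
Define
$$F_k=\Psi(M_0)-\Psi(M_K)+\sum_jH_j\,(e_j+c_jf_j-1+\kappa)-CH_kf_k,$$
$$y_k'=1+K^{-4}\omega(C)F_k/C .$$
In $\sum_kc_kF_k$ the terms containing the $f_j$ cancel. By (10),
$$\sum_kc_kF_k\ge\kappa CH .$$
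We have $\Psi(M_0)\le2H_1$, and hence $\Psi(M_K)\le BH$ by (10). So $|F_k|\le BKH$, $F_k^2\le BK^3H$ and $|y_k'-1|\le BK^{-2}$. We now use $1/(1+s)\le1-s+2s^2$ for $|s|\le\frac12$, together with the fact that $C\ge1$ wherever $\omega(C)>0$:
$$\sum_kc_k/y_k'\le C-\omega(C)H\,(\kappa K^{-4}-BK^{-5})\le C .$$
Thus $y'$ is feasible.

Next we bound its window averages. By independence and Lemma 4, each term of the sum over $j$ in $F_k$ has nonpositive mean under $\mathbb P^{p'}$. Let $C_{-k}=C-c_k$. Integrating the last term of $F_k$ over $\pi_k$ gives at most
$$H_k(B-\kappa C_{-k})\le B\,\mathbb 1\{C_{-k}\le B/\kappa\}.$$
The factor $\omega(C)$ changes $F_k$ by at most $BK^2\mathbb 1\{C\le2\}$. Therefore
$$\mathbb E^{p'}[\omega(C)F_k]\le M_0-\tfrac12\mathbb P^{p'}[M_K\ge1]+BK^2\,\mathbb P^{p'}[C_{-k}\le B].$$
For every $\lambda>0$,
$$\mathbb P^{p'}[C_{-k}\le B]\le\exp(\lambda B)\Big(\eta^{-1}\int\exp(-\lambda c)\Big)^{K-1}.$$
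The integral tends to zero as $\lambda\to\infty$. So this probability decays faster than any exponential in $K$, uniformly in $p'$, whereas $M_0\ge\exp(-BK)$. We conclude that
$$\mathbb E^{p'}[C(y_k'-1)]\le K^{-4}\big(2M_0-\tfrac12\mathbb P^{p'}[M_K\ge1]\big). \tag{11}$$

*Step 2: the switch to square-root allocation.* For each $q\in Q$, choose a smooth positive function $v_q$ on $\Delta$ such that
$$\int v_q\le\eta,\qquad A_q[c/v_q]\le(A_q\sqrt c)^2+\tfrac\epsilon4A_qc,$$
and such that $v_q\ge8/\epsilon^2$ on a subset of $W(q)$ of positive measure. To obtain it, start from $(1-2s)\mathbb 1_{W(q)}\sqrt c/A_q\sqrt c+s\eta$, which satisfies both inequalities strictly for small $s$. Approximate this function in $L^1$ by smooth functions that are at least $s\eta$. Then add a tall bump with a small integral.

The first inequality gives $A_{q'}v_q\le1$ for every $q'$. Put
$$\gamma_1=\gamma(p)+\epsilon/2,\qquad v_k=v_{p_k}(\pi_k),\qquad S=\sum_kc_k\Big(1-\frac1{\gamma_1v_k}\Big),\qquad S'=\ln M_K .$$
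Then $\epsilon/2\le\gamma_1\le1-\epsilon/2$. Changing one arm changes $S$ and $S'$ by at most $B$. We have $\mathbb E^pS\ge\frac{\epsilon}{4}\mathbb E^pC$ and $\mathbb E^pS'\ge\kappa K$. So both means are at least $4\kappa_1K$ for a constant $\kappa_1>0$. For a small constant $\tau\in(0,1)$, define
$$\zeta(s)=\frac{\omega(s)}{1+\exp(-\tau(s-2\kappa_1K))},\qquad \chi=\zeta(S)\zeta(S'),\qquad y_k''=1-\chi+\chi\gamma_1v_k .$$
Where $\chi>0$ we have $S>0$, so $(\gamma_1v_k)_k$ satisfies the inequality in (3) there. By convexity, $y''$ is feasible.

Fix all arms except $k$. There are two cases.

Suppose first that $\min(S,S')\ge\kappa_1K$ for every value of $\pi_k$. Then both factors $\omega$ equal one, and $C\ge S\ge\kappa_1K$. So $\ln(\chi C)$ varies by at most $B(\tau+1/K)$ as $\pi_k$ varies. Fix $\tau$ so small that $(1-\epsilon/2)\exp(2B\tau)\le1$. Then
$$A_{p_k'}[\chi C(\gamma_1v_k-1)]\le\gamma_1\sup_{\pi_k}\chi C-\inf_{\pi_k}\chi C\le0 .$$

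Otherwise $\min(S,S')\le\kappa_1K+B$ for every value of $\pi_k$. Then $\chi\le B\exp(-\tau\kappa_1K)\,\mathbb 1\{M_K\ge1\}$.

Combining the two cases gives
$$\mathbb E^{p'}[C(y_k''-1)]\le BK\exp(-\tau\kappa_1K)\,\mathbb P^{p'}[M_K\ge1]. \tag{12}$$

*Step 3: combination.* Let $y=K^{-1}y'+(1-K^{-1})y''$, which is feasible. The negative term in (11) absorbs (12), so
$$\mathbb E^{p'}[C(y_k-1)]\le2M_0\le2N^{-\beta}\qquad\text{for all }p'\text{ and }k .$$
As functions of $\ln z$, both $\Psi(z)$ and $z\Psi'(z)$ have bounded derivatives. Hence $y_k$ and its first two derivatives are bounded by a polynomial in $K$. By Lemma 5, Algorithm 1 with this profile is $\beta$-certified.

Under $\mathbb P^p$, Chebyshev's inequality gives $\min(S,S')\ge3\kappa_1K$ with probability tending to one. So $\chi\to1$ in probability. We have $y_k\le2/K+(1-\chi)+\gamma_1v_k$ and $\mathbb E^p[Cv_k]\le\mathbb E^pC+1$. Thus, uniformly in $k$,
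$$\mathbb E^p[Cy_k]\le(\gamma_1+o(1))\,\mathbb E^pC .$$
Lemma 5 now gives the bound on $J_N$.

Finally, each arm independently has $v_k\ge8/\epsilon^2$ with probability at least $1/B$. With probability tending to one, some arm $k\ge2$ therefore has $y_k\ge2/\epsilon$, and $C\ge1$. Lemma 5 gives $\mathbb E^p\max_{k\ge2}|N\mathcal L_k-Cy_k|\to0$. Hence $\max_kN\mathcal L_k\ge C/\epsilon$ with probability tending to one. ∎

### E.3 Part (c)

Let $a_k=A_{p_k}\sqrt c$ and $\Sigma=\sum_ka_k^2$. Lemma 2 with $\phi=\Sigma\sqrt{c_k}/(Na_k)$ gives
$$\mathbb E^p\mathcal L_k\ge\frac{2\Sigma}N-\frac{\Sigma^2\,\mathbb E^pt_k}{N^2a_k^2}-BK^2N^{-3/2}.$$
Averaging with the weights $a_k^2/\Sigma$ yields $J_N\ge\Sigma/N-BK^2N^{-3/2}$. Since $\Sigma/N=\gamma(p)\,\mathbb E^p\varphi^*$, the claim follows. ∎

## Appendix F. Proof of Proposition 6

### F.1 Part (a)

Let $r$ be the radius of a full ball of measure $\eta$. Take $\eta$ so small that the ball of radius $3r$ around $q$ lies in $\Delta$.

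*Upper bound.* Let $X_1,X_2,X_3$ be independent and uniform on the centered ball of radius $r$ in the tangent space. Let $h$ be the density of $Y=q+X_1+X_2+X_3$. It is a mixture of windows with centers $q+X_1+X_2$. Because $c$ is quadratic,
$$c(Y)=\tfrac13\sum_{i<j}w(X_i,X_j),\qquad w(a,b)=c(q)-3\langle q,a+b\rangle-\tfrac32(|a|^2+|b|^2)-6\langle a,b\rangle .$$
For small $r$ we have $w\ge c(q)-6r-9r^2>0$. By symmetry,
$$\int fch=\mathbb E[w(X_1,X_2)f(Y)]=\mathbb E\big[w(X_1,X_2)\,A_{q+X_1+X_2}f\big]$$
for all bounded $f$. So $h$ is balanced. For $|x|\le r$,
$$\eta\,h(q+x)=\mathbb P[|x-X_1-X_2|\le r]\ge\mathbb P[|X_1-x/2|\le r/2]^2=4^{-(L-1)}.$$
Hence $D(q)\le(L-1)\ln4$.

*Lower bound.* Since $q$ is not uniform, there is a unit tangent vector $v$ with $\langle\nabla c(q),v\rangle\ne0$. Let $X$ be one coordinate of a uniform point in the unit ball of $\mathbb R^{L-1}$. Its characteristic function is a multiple of $t^{-(L-1)/2}$ times the Bessel function of order $(L-1)/2$, so it has a simple zero $t_0>0$. Thus $\mathbb E\exp(it_0X)=0$ and $\mathbb E[X\sin t_0X]\ne0$.

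Fix a smooth function $\alpha$ that equals one near $q$ and has compact support in the interior of $\Delta$. Let
$$f(x)=r^{-1}\alpha(x)\sin\big(t_0\langle v,x-q\rangle/r\big).$$
For small $\eta$, every window that meets the support of $\alpha$ is a full ball of radius $r$. The sine has mean zero on such a ball. Since $\alpha$ and $c\alpha$ are Lipschitz, $A_{q'}f$ and $A_{q'}[cf]$ are bounded uniformly in $q'$ and $\eta$. If $|q'-q|=o(r)$, then $A_{q'}f=0$ and
$$A_{q'}[cf]\to\langle\nabla c(q),v\rangle\,\mathbb E[X\sin t_0X]\ne0 .$$

Suppose that $D(q)\to0$ along a sequence $\eta\to0$, with minimizers $h$. By Pinsker's inequality, $\|h-u_q\|_1\to0$, and hence $\|\tilde h-u_q\|_1\to0$. Both $h$ and $\tilde h$ then put mass tending to one on $W(q)$. So $|q'-q|/r\to0$ in probability under their mixing measures $\nu$ and $\tilde\nu$. But
$$\int A_{q'}[cf]\,\nu(dq')=\int chf=\Big(\int ch\Big)\int A_{q'}f\,\tilde\nu(dq').$$
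The left side has a nonzero limit and the right side tends to zero, which is a contradiction. ∎

### F.2 Parts (b) and (c)

Here $c(x)=2x(1-x)$, and the windows are the subintervals of $[0,1]$ of length $\eta$.

*Upper bounds.* Let $[b-\eta,b+\eta]\subset[0,\frac12)$. For $x\in[b-\eta,b]$, put
$$F(x)=\frac{c(x+\eta)-c(b)}{c(x+\eta)-c(x)}.$$
The ratio $F/(1-F)=(c(x+\eta)-c(b))/(c(b)-c(x))$ increases from $0$ to $\infty$. So $F$ is a distribution function on $[b-\eta,b]$, and so is $cF/c(b)$.

Let $h$ be the mixture of windows whose left endpoint has distribution function $F$. Then $h(x)=F(x)/\eta$ and $h(x+\eta)=(1-F(x))/\eta$ for $x\in[b-\eta,b]$. The identity
$$c(x)F(x)+c(x+\eta)(1-F(x))=c(b)$$
shows that $ch/c(b)$ is the mixture associated with $cF/c(b)$. So $h$ is balanced.

Take $b=q$ in case (b) and $b=\eta$ in case (c). The mean value theorem gives $\eta h(x)=(1+O(\eta))(1-|x-b|/\eta)$ uniformly on the support of $h$. Hence $\mathrm{KL}(u_q\|h)$ tends to
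$$-\int_{-1/2}^{1/2}\ln(1-|s|)\,ds=1-\ln2\quad\text{in case (b)},\qquad -\int_0^1\ln s\,ds=1\quad\text{in case (c)}.$$

*Preliminaries for the lower bounds.* Let $e\ge0$ and $f$ be bounded, with $A_{q'}f\ge0$ for all $q'$. Every balanced $h$ has $\int chf\ge0$, and hence $\int he\le\sup_{q'}A_{q'}[e+cf]$. By Jensen's inequality,
$$D(q)\ge A_q\ln e-\ln\sup_{q'}A_{q'}[e+cf]. \tag{13}$$

Write $x=x_0+\eta s$, where $x_0$ is the left endpoint of $W(q)$. Each window has the form $s\in[a,a+1]$, with left endpoint $x_a=x_0+\eta a$. Let $E(a)$ be the average of $e$ on it. Let $\Phi$ be Lipschitz and 1-periodic with mean zero, and let $w$ be Lipschitz. Integration by parts gives
$$\frac1\eta\int_a^{a+1}w(x)\Phi'(s)\,ds=\int_a^{a+1}w'(x)\,(\Phi(a)-\Phi(s))\,ds. \tag{14}$$

*Lower bound in case (b).* Take $e=\mathbb 1_{[0,1]}(s)/(1-|s-\frac12|)$, so that $A_q\ln e=1-\ln2$. The function $E$ is even, is nonincreasing in $|a|$, and vanishes for $|a|\ge1$. It satisfies
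$$E(0)=2\ln2,\qquad E(\tfrac12)=\ln2,\qquad \int_{-1/2}^{1/2}E(a)\,da=1 .$$
Let $\Phi$ be the periodic extension of $1-E$ from $[-\frac12,\frac12]$. Then $|\Phi|\le2\ln2-1$, and $E+\Phi\le1$ on $[-1,1]$.

Take $f=\Phi'(s)/(\eta c'(q))$, which has average zero on every window. By (14), the window average of $e+cf$ is
$$E(a)+\frac{c'(x_a)}{c'(q)}\,\Phi(a)+O(\eta).$$
For $|a|\le1$, this is at most $1+O(\eta)$. For $|a|>1$, it is at most $(2\ln2-1)/(1-2q)+O(\eta)$, and the fraction is at most one because $q\le1-\ln2$. Now (13) gives $D(q)\ge1-\ln2-O(\eta)$.

*Lower bound in case (c).* Here $a\ge0$. Fix $n>1$ and take $e=\mathbb 1_{[0,1]}(s)\min(1/s,n)$. Then $A_0\ln e=1-1/n$ and
$$\int_0^1E(a)\,da=\int_0^1s\,e\,ds<1 .$$
So there is a Lipschitz 1-periodic $\Phi$ with mean zero such that $E+\Phi\le1$ on $[0,1]$. In particular, $\Phi\le1$.

Let $\lambda=\ln(1/(4\eta))$. Let $\alpha(x)$ equal $1$ on $[0,2\eta]$, $\lambda^{-1}\ln(1/(2x))$ on $[2\eta,\frac12]$, and $0$ on $[\frac12,1]$. Take
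$$f=\frac{\alpha(x)\Phi'(s)}{2\eta}+\|\Phi\|_\infty|\alpha'(x)| .$$
By (14), $f$ has nonnegative average on every window. We have $c|\alpha'|\le2/\lambda$, and $c'\alpha$ varies by $O(1/\lambda)$ on any window. By (14) again, the window average of $e+cf$ is
$$E(a)+\tfrac12c'(x_a)\alpha(x_a)\,\Phi(a)+O(1/\lambda).$$
The coefficient of $\Phi(a)$ lies in $[0,1]$, and it equals $1-O(\eta)$ for $a\le1$. For $a>1$ we have $E(a)=0$. So every window average is at most $1+O(1/\lambda)$. By (13), $\liminf D(0)\ge1-1/n$. Letting $n\to\infty$ completes the proof. ∎
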